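# On the Sharp Limits of Estimating the Benefit of Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

People who disclose personal attributes to a model should be told what they gain in return. The *benefit of personalization* (BoP) of Monteiro Paes et al. (2022) is the smallest gain in accuracy over $d$ groups. With $m$ samples per group, the known bounds on its minimax mean-square error $R^*$ differ by a factor of at least 16, and by an unbounded factor when $m$ is large. We determine $R^*$ up to an additive $O(1/m)$, the order of the variance of a single group's average, throughout the range of those bounds. In particular, if $d\to\infty$ and $(\log d)^3=o(m^2)$, then
$$R^*=\frac{\big(\sqrt{2\log d}-\sqrt{\log\log d}+o(1)\big)^2}{4m}.$$
No constant bias correction of the empirical minimum attains the second term. We attain it with an estimator that compares the two worst-looking groups. For arbitrary group sizes, we give explicit bounds that match up to universal constants and are asymptotically exact once the risk is much larger than that of the smallest group alone. With $8\times10^9$ samples, a root-mean-square error of 5% is achievable with 21 binary attributes and impossible with 23.

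## 1 Introduction

Personalized models ask their users for attributes such as age, sex or medical history. The principle of *fair use* requires that every group be better off for answering (Ustun et al., 2019; Suriyakumar et al., 2022). To audit this principle, Monteiro Paes et al. (2022) introduced the BoP, the minimum over groups of the accuracy gained by switching from a group-blind classifier to a personalized one.

Their main theorem (Theorem 2 in the submitted version, whose numbering we use) bounds the minimax mean-square error (MSE) of estimating the BoP. For $d$ groups of $m$ samples each, with $4\le d\le 2^{m+2}$, it states that
$$\frac{\log d-\log 4}{16m}\;\le\;R^*\;\le\;\frac{\log d+\log m+2+\log 2}{m}.\tag{1}$$
These bounds leave open the leading constant, the need for the term $\log m$, and the form of an optimal estimator.

This paper answers these three questions and also finds the lower-order terms. The difficulty is that a group can look bad either because it is harmed or because it is the unluckiest of many. We show that, up to $O(1/m)$, the minimax MSE is the cost of confusing these two explanations.

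Our contributions are as follows.

1. We give a formula for $R^*$ that is accurate to $O(1/m)$ whenever $\log d=O(m)$, and an explicit estimator that attains it (Theorem 2). This is our main result.
2. We expand the formula to second order, including when $d$ is exponential in $m$ and the Gaussian constants no longer apply. Every constant shift of the empirical minimum misses the second-order term (Corollary 3).
3. For all $d\ge2$ and all group sizes, we prove bounds with explicit constants (Theorem 1). For equal sizes, they give the leading term of $R^*$ as $d\to\infty$, uniformly in $m$.
4. We locate the largest admissible number of attributes in the world-population example of Monteiro Paes et al. to within one (Corollary 1).

### 1.1 Related Work

**Auditing Personalization.** Cornelis et al. (2025) tighten the testing lower bound of Monteiro Paes et al. (2022) and extend it to real-valued costs and unequal group sizes. Monteiro Paes et al. (2023) reduce the cost of multi-group testing by relaxing the worst case to a conditional value-at-risk. Both works concern testing. We know of no published sharpening of (1).

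**Estimating the Largest Mean.** This problem goes back at least to Blumenthal and Cohen (1968), who study minimaxity for two populations. Song (2014) obtains local asymptotic minimax estimators of such nonregular parameters in fixed dimension through an additive bias adjustment. Viakhirev et al. (2026) prove sharp bounds on the bias of the empirical maximum. Our question is the minimax risk over all estimators as the number of populations grows.

**Sparse Detection.** Our lower bounds hide one deviant group among many and truncate the likelihood ratio. This method is standard in detection theory (Ingster and Suslina, 2003). Chhor et al. (2022) find sharp testing rates under unequal variances, and Kotekal et al. (2024) use truncation to obtain sharp first-order constants for sup-norm testing of counts. Comparing two priors is likewise standard for nonsmooth functionals (Cai and Low, 2011). What we add is a choice of truncation level and prior weights that loses only $O(1/m)$, together with a matching estimator.

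**The Winner's Curse.** The gap between the top two observations is a classical tool for verifying a winner (Gutmann and Maymin, 1987; Hung and Fithian, 2019). Zrnic and Fithian (2024) and the preprint arXiv:2612.38403 use observed gaps to shorten confidence intervals for the winner and for the largest mean. Our estimator borrows the idea that an isolated winner needs little correction, and calibrates it for squared error.

## 2 Framework

In this section, we reduce the estimation of the BoP to a binomial problem and define the quantity that sets its scale. All proofs are in the supplementary material, which follows the references.

### 2.1 Preliminaries

Fix a group-blind classifier $h_0:\mathcal X\to\{0,1\}$ and a personalized classifier $h_g:\mathcal X\times[d]\to\{0,1\}$. We assume that in each group they disagree on at least one input. Some such assumption is needed for any lower bound, since identical classifiers have zero BoP.

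Group $j$ contributes $m_j\ge1$ i.i.d. samples $(X,Y)$ from an unknown law $P_j$ on $\mathcal X\times\{0,1\}$, independently of the other groups. The per-group gains, the BoP and the minimax MSE are
$$\theta_j\triangleq P_j(Y=h_g(X,j))-P_j(Y=h_0(X)),\qquad \gamma\triangleq\min_j\theta_j,\qquad R^*\triangleq\inf_{\hat\gamma}\sup_{P_1,\dots,P_d}\mathbb E(\hat\gamma-\gamma)^2 .$$

Score a sample 1 if only $h_0$ is correct, 0 if only $h_g$ is correct, and by a fair coin if the classifiers agree. The total score of group $j$ is
$$N_j\sim\mathrm{Bin}(m_j,p_j),\qquad p_j\triangleq(1-\theta_j)/2 .$$
With $M\triangleq\max_jp_j$, we have $\gamma=1-2M$.

**Lemma 1 (Reduction).** *We have $R^*=4\inf_{\hat M}\sup_{p\in[0,1]^d}\mathbb E(\hat M-M)^2$, where $\hat M$ ranges over functions of $(N_1,\dots,N_d)$.*

### 2.2 The Masking Width

Let $\mathrm{kl}(u\|p)$ be the Kullback–Leibler divergence between Bernoulli laws with means $u$ and $p$. Logarithms are natural.

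**Definition 1 (Masking Width).** For $\kappa>0$, let
$$V(\kappa)\triangleq\max\{u-p:\ 0\le p\le u\le1,\ \mathrm{kl}(u\|p)\le\kappa\}.$$

For $\kappa=(\log d)/m$, this is roughly the largest deviation that chance produces among $d$ identical groups. Up to normalization, $V$ is the inverse of the sharp form of Pinsker's inequality (Fedotov et al., 2003).

**Lemma 2 (Shape of the Width).** *Let $0<\kappa\le K$ and $V=V(\kappa)$. There are $\eta,c>0$, depending only on $K$, such that:*

1. *$\sqrt{\kappa/(2+4\kappa)}\le V\le\sqrt{\kappa/2}$.*
2. *If $\mathrm{kl}(u\|p)\le\kappa$ and $u-p\ge V/5$, then $p\in[\eta,1-\eta]$.*
3. *The maximizer $(u,p)=(q,q-V)$ is unique, and $q\in[\eta,1-\eta]$.*
4. *If $\mathrm{kl}(u\|p)\le\kappa$, then $u-p\le V\,(1-c(u-q)^2)$.*

We write $\sigma(\kappa)\triangleq\sqrt{q(1-q)}$.

## 3 Estimation with Arbitrary Group Sizes

In this section, we show that the group sizes affect the leading term of $R^*$ through the root of a single equation.

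### 3.1 Limits of Estimation

**Theorem 1 (Explicit Minimax Bounds).** *Let $d\ge2$ and $n=\min_jm_j$. Let $\kappa>0$ solve $\sum_je^{-m_j\kappa}=1$, and put $V=V(\kappa)$ and $\xi=\min\{1,1/(4nV^2)\}$. For every $\delta\in(0,V)$, with $\varepsilon=e^{-2n\delta^2}$,*
$$\max\Big\{(V-\delta)^2\Big(1-\varepsilon-\frac{\varepsilon^2}2\Big),\ \frac1{(1+\sqrt n)^2}\Big\}\;\le\;R^*\;\le\;V^2+\frac{2+\xi}{n}.\tag{2}$$

The upper bound holds for the estimator $\hat M=\max_jN_j/m_j-V/2$. For the lower bound, we hide one harmed group at position $j$ with probability $e^{-m_j\kappa}$ and apply the following lemma, which we use again in Section 4.

**Lemma 3 (One Hidden Group).** *Let $0<p<\mu<1$ and $u\in[0,1]$, and let $(w_j)$ be a probability vector. Let $\Lambda_j$ be the likelihood ratio of $\mathrm{Bin}(m_j,\mu)$ to $\mathrm{Bin}(m_j,p)$ at $N_j$, multiplied by $\mathbf 1\{N_j\le um_j\}$. Put $\Lambda=\sum_jw_j\Lambda_j$. For every $\pi\in(0,1)$,*
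$$R^*\ge4(\mu-p)^2\,\mathbb E_0G_\pi(\Lambda),\qquad G_\pi(x)\triangleq\frac{\pi(1-\pi)x}{1-\pi+\pi x},$$
*where $\mathbb E_0$ is the expectation when all $p_j$ equal $p$.*

### 3.2 Implications of the Explicit Bounds

For equal sizes, $\kappa=(\log d)/m$, and Theorem 1 gives $R^*\le(\log d)/(2m)+3/m$. This is always below the upper bound in (1).

**Corollary 1 (Leading Term and Number of Attributes).**

1. *For all group sizes, $R^*$ is within universal constant factors of $V^2+1/n$. Moreover, $R^*/V^2\to1$ whenever $nV^2\to\infty$.*
2. *For equal sizes, $R^*/V((\log d)/m)^2\to1$ as $d\to\infty$, uniformly in $m\ge1$.*
3. *Suppose each group has $\lfloor 8\times10^9/d\rfloor$ samples. Then $R^*<(5\%)^2$ if $d\le2^{21}$, and $R^*>(5\%)^2$ if $d\ge2^{23}$.*

For comparison, Corollary 2 of Monteiro Paes et al. (2022) rules out this accuracy beyond 25 attributes.

## 4 Estimation up to the Variance of One Group

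In this section, all groups have size $m$, and $d\ge3$. We write $L=\log d$ and $\kappa=L/m$. The two sides of (2) still differ by much more than $1/m$, and closing the gap requires a different estimator.

### 4.1 Estimation Framework

For $N\sim\mathrm{Bin}(m,p)$, write
$$b_p(k)=\Pr(N=k),\qquad F_p(k)=\Pr(N\le k),\qquad T_p(k)=\Pr(N\ge k).$$
Define two lower confidence limits in the manner of Clopper and Pearson (1934):
$$T_{a(k)}(k)=\frac1d\quad(1\le k\le m),\qquad T_{\ell(k)}(k-1)=\frac1{dL}\quad(2\le k\le m),$$
with $a(0)=\ell(0)=\ell(1)=0$. Both are nondecreasing in $k$, and $\ell\le a$. Let
$$\rho\triangleq\max_{0\le k\le m,\ \mu\in[0,1]}\ (\mu-\ell(k))\,f(F_\mu(k)),\qquad f(x)\triangleq\frac{\sqrt x}{1+\sqrt x}.\tag{3}$$

To interpret (3), consider one group with parameter $\mu$ among many with parameter $\ell(k)$. It stays hidden when its count is at most $k$, which has probability $F_\mu(k)$. The objective in (3) is the root-mean-square error obtained by balancing the risks with and without that group.

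**Definition 2 (Top-Two Estimator).** Let $U\ge S$ be the two largest counts, with multiplicity. Set $\hat\gamma=1-2\hat M$, where
$$\hat M\triangleq\begin{cases}U/m&\text{if }\ell(U)>a(S),\\ a(U)+\rho&\text{otherwise.}\end{cases}$$

Thus the worst-looking group is taken at face value when it is isolated, and is corrected otherwise.

### 4.2 Limits of Estimation

**Theorem 2 (Minimax MSE up to $O(1/m)$).** *For every $K>0$ there is a constant $C$ such that, for all $d\ge3$ and $m\ge1$ with $\log d\le Km$,*
$$4\rho^2-\frac Cm\;\le\;R^*\;\le\;\sup_{P_1,\dots,P_d}\mathbb E(\hat\gamma-\gamma)^2\;\le\;4\rho^2+\frac Cm,\tag{4}$$
*where $\hat\gamma$ is the top-two estimator. Moreover,*
$$\left|\sqrt{R^*}-V(\kappa)+\sigma(\kappa)\sqrt{\frac{\log\log d}{m}}\right|\le\frac{C}{\sqrt{m\log\log d}}.\tag{5}$$

The choice $K=3$ covers every pair $(d,m)$ allowed in (1), so $C$ is universal in that range.

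The lower bound applies Lemma 3 at the maximizer of (3). The first-order condition for that maximizer forces the truncated likelihood ratio to have variance $O(1/\log d)$. For the upper bound, the danger is that a merely unlucky group appears isolated. We show that this either has conditional probability $O(1/\log d)$, or occurs in a configuration where the second branch of the estimator saves enough to pay for it.

### 4.3 Implications of the Sharp Limits

**Corollary 2 (Many Samples per Group).** *If $d\to\infty$ and $(\log d)^3=o(m^2)$, then*
$$R^*=\frac{\big(\sqrt{2\log d}-\sqrt{\log\log d}+o(1)\big)^2}{4m}.$$

**Corollary 3 (Constant Corrections Are Suboptimal).** *Let $\hat\theta_j$ be the empirical gain of group $j$. For every $K$ there are $c,d_0>0$ such that, if $d\ge d_0$ and $\log d\le Km$, then*
$$\inf_{\beta\in\mathbb R}\ \sup_{P_1,\dots,P_d}\mathbb E\Big(\min_j\hat\theta_j+\beta-\gamma\Big)^2\ \ge\ R^*+c\,\frac{\sqrt{\log d\,\log\log d}}m .$$

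## 5 Final Remarks and Limitations

The minimax MSE of estimating the BoP is, up to $O(1/m)$, the price of not knowing whether one harmed group is hidden among many identical ones. The two largest counts suffice to attain it.

**Limitations.** Theorem 2 requires equal group sizes and $\log d=O(m)$. Outside that setting we prove only Theorem 1 and its corollary. We have not computed the constant $C$, and $\log\log d$ grows slowly, so numerical guarantees should be taken from (2). The case of 22 attributes in Corollary 1 is left undecided. Finally, our hardest distributions make the classifiers disagree on every sample, and estimation may be easier when disagreement is known to be rare.

**Recommendations.** Before collecting attributes, an auditor can solve $\sum_je^{-m_j\kappa}=1$ for the planned group sizes and read the attainable accuracy from (2). When the BoP is reported, the correction for the number of groups should depend on whether the worst group stands apart from the second worst.

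---

# Supplementary Material

Put $g(y)=1/(y(1-y))\ge4$. This is the derivative of $\operatorname{logit}y=\log\frac y{1-y}$, and
$$\mathrm{kl}(u\|p)=\int_p^u(u-y)g(y)\,dy,\qquad \partial_u\mathrm{kl}(u\|p)=\operatorname{logit}u-\operatorname{logit}p.\tag{6}$$
We use the Chernoff and Hoeffding bounds
$$\Pr(\mathrm{Bin}(m,p)\ge mu)\le e^{-m\,\mathrm{kl}(u\|p)}\le e^{-2m(u-p)^2}\qquad(p\le u\le1),$$
and their lower-tail versions.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Given $\hat M$, the estimator $1-2\hat M$ has four times its MSE. Averaging over the coins removes the randomization and cannot increase the MSE.

Conversely, let $P_j$ put all its mass on an input where the classifiers disagree, with $h_0$ correct with probability $p_j$. Every $p\in[0,1]^d$ arises in this way. The counts are sufficient in this submodel, so the Rao–Blackwell theorem gives the reverse inequality. ∎

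### A.2 Proof of Lemma 2

*Part 1.* The upper bound follows from (6) and $g\ge4$. Also by (6), $\mathrm{kl}(\frac12+v\|\frac12)\le2v^2/(1-4v^2)$, which equals $\kappa$ at $v^2=\kappa/(2+4\kappa)$.

*Part 2.* On $[p,u]$ we have $g\ge1/(u(1-p))$. Hence
$$u(1-p)\ge\frac{(u-p)^2}{2\kappa}\ge\frac1{50(2+4K)},$$
which bounds $u$ and $1-p$ from below. The inequality $K\ge\mathrm{kl}(u\|p)\ge u\log(1/p)-\log2$ then bounds $p$ from below.

*Part 3.* For $u\in(v,1]$, let
$$H_v(u)=\mathrm{kl}(u\|u-v)=\int_0^vw\,g(u-w)\,dw.$$
Since $g''\ge32$, we have $H_v''\ge16v^2$ on $(v,1)$. By maximality of $V$, we have $H_V\ge\kappa$ everywhere. So any maximizer $q$ minimizes $H_V$, and it is unique by strict convexity. The derivative
$$H_V'(u)=\operatorname{logit}u-\operatorname{logit}(u-V)-Vg(u-V)$$
tends to $+\infty$ as $u\to1$. Hence $q<1$ and $\operatorname{logit}q=\operatorname{logit}(q-V)+Vg(q-V)$. The right side is bounded by Part 2, so the claim holds after decreasing $\eta$.

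*Part 4.* Let $v=u-p$. If $v<V/5$, any $c\le4/5$ works. Otherwise, let $w=(u+q)/2$. Both $H_v(u)$ and $H_v(q)$ are at most $\kappa$, so strong convexity gives
$$\mathrm{kl}(w\|w-v)\le\kappa-2v^2(u-q)^2.$$
Choose $p'\le w-v$ with $\mathrm{kl}(w\|p')=\kappa$. Then $w-p'\le V$, and $[p',w-v]\subset[\eta,1-\eta]$ by Part 2. Therefore
$$2v^2(u-q)^2\le\int_{p'}^{w-v}(w-y)g(y)\,dy\le g(\eta)\,V(V-v).$$
Since $v\ge V/5$, the claim follows. ∎

### A.3 Proof of Lemma 3

With probability $1-\pi$, set all parameters to $p$. With probability $\pi w_j$, set $p_j=\mu$ and all others to $p$. Write an estimator as $\hat M=p+(\mu-p)\psi$. Truncation only decreases the likelihood ratio, so the Bayes risk of $\hat M$ is at least
$$(\mu-p)^2\,\mathbb E_0\big[(1-\pi)\psi^2+\pi\Lambda(1-\psi)^2\big].$$
The minimum of the bracket over $\psi\in\mathbb R$ is $G_\pi(\Lambda)$. Apply Lemma 1. ∎

### A.4 Proof of Theorem 1

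*Upper bound.* Relabel so that $p_1=M$. The variables $Z=N_1/m_1-M$ and $W=\max_{j\ge2}N_j/m_j-M$ are independent, with $\mathbb EZ=0$ and $\mathbb EZ^2\le1/(4n)$. The error of $\hat M=\max_jN_j/m_j-V/2$ is $\max(Z,W)-V/2$.

If $W\le V/2$, the squared error is at most $(Z-V/2)^2$. Otherwise it is at most $Z^2+(W-V/2)^2=Z^2+V^2/4+W(W-V)$. Conditioning on $W$ gives
$$\mathbb E(\hat M-M)^2\le\frac{V^2}4+\frac1{4n}+\frac12\,\mathbb E\big[(W^2-V^2)+(W-V)^2;\ W>V\big].$$

Let $w\ge V$. If $M=0$ or $M+w\ge1$, then $\Pr(W>w)=0$. Otherwise $\mathrm{kl}(M+V\|M)\ge\kappa$, and (6) gives $\mathrm{kl}(M+w\|M)\ge\kappa+2(w^2-V^2)$. By a union bound and the definition of $\kappa$,
$$\Pr(W>w)\le e^{-2n(w^2-V^2)}\le\min\big\{e^{-2n(w-V)^2},\ e^{-4nV(w-V)}\big\}.$$
Integrating gives $\mathbb E[W^2-V^2;W>V]\le1/(2n)$ and $\mathbb E(W-V)_+^2\le\xi/(2n)$. Lemma 1 now yields the upper bound.

*Lower bound.* Apply Lemma 3 with $p=q-V$, $\mu=q-\delta$, $u=q$, $w_j=e^{-m_j\kappa}$ and $\pi=1/2$. At $N_j=m_jx$, the log-likelihood ratio is $m_j[\mathrm{kl}(x\|p)-\mathrm{kl}(x\|\mu)]$. This increases in $x$ and is at most $m_j(\kappa-2\delta^2)$ at $x=q$. Hence $w_j\Lambda_j\le\varepsilon$, and by independence
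$$\operatorname{Var}_0\Lambda\le\varepsilon\sum_jw_j\mathbb E_0\Lambda_j\le\varepsilon .$$
Hoeffding's bound gives $1-\varepsilon\le\mathbb E_0\Lambda\le1$. For $x\ge0$,
$$4G_{1/2}(x)=1+\frac{x-1}2-\frac{(x-1)^2}{2(1+x)}\ge1+\frac{x-1}2-\frac{(x-1)^2}2 .$$
So $4\mathbb E_0G_{1/2}(\Lambda)\ge1-\varepsilon-\varepsilon^2/2$, which proves the first lower bound.

For the second, set $p_j=0$ outside one group of size $n$. The minimax MSE for the parameter of a binomial with $n$ trials is $1/(4(1+\sqrt n)^2)$ (Hodges and Lehmann, 1950). ∎

### A.5 Proof of Corollary 1

*Part 1.* We always have $1/(4n)\le R^*\le V^2+3/n$. If $nV^2\ge4$, the choice $\delta=V/2$ gives $R^*\ge V^2/5$. For the limit, take $\delta=V(nV^2)^{-1/4}$.

*Part 2.* For equal sizes, $R^*$ is nonincreasing in $m$, since samples can be discarded. It is nondecreasing in $d$, since added groups may have $p_j=0$. It suffices to treat sequences along which $m\to\infty$ or $m$ is bounded.

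If $m\to\infty$, then $mV^2\ge m\log d/(2m+4\log d)\to\infty$, and Part 1 applies. If $m$ is bounded, then $V\ge1-e^{-\kappa}\to1$ and $R^*\le1$. Also, $R^*$ is at least the risk with $\lceil\sqrt{\log d}\rceil$ samples per group, which tends to 1 by the first case.

*Part 3.* For $d=2^{21}$, we have $m=3814$, and Lemma 2 gives $7.22\le mV^2\le7.279$. Hence $R^*\le9.314/3814<0.00245$.

For $d=2^{23}$, we have $m=953$ and $\sqrt m\,V\ge2.777$. Taking $\delta=0.9/\sqrt m$ gives $\varepsilon=e^{-1.62}$ and $R^*\ge1.877^2\cdot0.782/953>0.0028$. Monotonicity covers the other values of $d$. ∎

## B Proof of Theorem 2

From now on, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences. Asymptotic notation refers to $d\to\infty$ and is uniform over $m\ge L/K$. Write $V=V(\kappa)$, $\sigma=\sigma(\kappa)$ and $t=\sqrt{\log L}$. By Lemma 2,
$$V\asymp\sqrt{L/m},\qquad 1/m\le CV/L,\qquad\sigma\asymp1 .$$

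### B.1 Binomial Tails

We use four standard facts for $0<p<1$.

**(F1)** If $1\le s\le m$ and $i\ge s$, then $T_p(i+1)\le e^{-\lambda}T_p(i)$, where $\lambda=\operatorname{logit}(s/m)-\operatorname{logit}p$. This follows by summing the same inequality for $b_p$.

**(F2)** If $s\le k<m$, then $T_p(k+1)/T_p(s+1)\le T_p(k)/T_p(s)$, and the latter ratio is nondecreasing in $p$. These follow from log-concavity and from the monotone likelihood ratio, respectively.

**(F3)** $T_{k/m}(k)\ge1/2$, since an integer binomial mean is a median (Jogdeo and Samuels, 1968).

**(F4)** (Zubkov and Serov, 2013.) Let $\Phi$ be the standard normal distribution function and $z_p(k)=\operatorname{sgn}(k-mp)\sqrt{2m\,\mathrm{kl}(k/m\|p)}$. For $1\le k\le m-1$,
$$F_p(k-1)\le\Phi(z_p(k))\le F_p(k).$$

By (F3) and Chernoff's bound,
$$\mathrm{kl}(k/m\,\|\,a(k))\le\kappa,\qquad 0\le k/m-a(k)\le V.\tag{7}$$
By Hoeffding's bound and $f(x)\le\sqrt x$, for all $k$ and $\mu$,
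$$(\mu-k/m)\,f(F_\mu(k))\le1/\sqrt m.\tag{8}$$

Suppose first that $d$ is bounded. Hoeffding's bound gives $k/m-\ell(k)=O(m^{-1/2})$, so $\rho=O(m^{-1/2})$ by (8). Then $|\hat M-U/m|=O(m^{-1/2})$ by (7), while $\mathbb E(U/m-M)^2\le d/(4m)$. Thus (4) and (5) hold for a large enough $C$. **We may therefore assume that $d$, and hence $m$, exceeds any given constant depending on $K$.**

**Lemma 4 (Confidence Limits).** *For $1\le k\le m$ and $p\le a(k)$,*
$$T_p(k)\le d^{-1}\exp\big(-\sqrt{mL}\,(a(k)-p)\big).\tag{9}$$
*For $0\le k\le m$,*
$$k/m-\ell(k)\le V\big(1-c(k/m-q)^2+C(\log L)/L\big).\tag{10}$$

*Proof.* The map $p\mapsto T_p(k)$ is the distribution function of $\mathrm{Beta}(k,m-k+1)$, so its logarithm is concave. By (F3) and (7), the chord of this logarithm from $a(k)$ to $k/m$ has slope at least $(L-\log2)/V\ge\sqrt{mL}$. Concavity gives (9).

For $k\le1$, (10) follows from $1/m\le CV/L$. For $k\ge2$, put $u'=(k-1)/m$ and $\nu=(\log L)/L$. Then $\ell(k)<u'$ and $\mathrm{kl}(u'\|\ell(k))\le(1+\nu)\kappa$. By convexity in the second argument, the point $p'=u'-(u'-\ell(k))/(1+\nu)$ satisfies $\mathrm{kl}(u'\|p')\le\kappa$. Lemma 2(4) gives
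$$u'-\ell(k)\le(1+\nu)V\big(1-c(u'-q)^2\big).$$
Replacing $u'$ by $k/m$ costs $O(1/m)=O(V/L)$. ∎

### B.2 Evaluating $\rho$

**Lemma 5.** *We have*
$$2\rho=V-\frac{\sigma t}{\sqrt m}+O\Big(\frac1{t\sqrt m}\Big).$$
*Every maximizer $(k,\mu)$ in (3) satisfies*
$$k/m=q+o(1),\quad k/m-\mu=o(V),\quad \mu-\ell(k)=(1+o(1))V,\quad F_\mu(k)=1-o(1).$$

*Proof.* For the lower bound, take $k_0=\lfloor mq\rfloor+1$ and $\mu_0=q-\sigma t/\sqrt m$. Since $q-V<(k_0-1)/m\le q$, (F4) gives
$$T_{q-V}(k_0-1)\ge1-\Phi(\sqrt{2L})\ge\frac c{d\sqrt L}\ge\frac1{dL}.$$
Hence $\ell(k_0)\le q-V$. By (F4) and (6),
$$F_{\mu_0}(k_0)\ge\Phi\big(\sqrt{2m\,\mathrm{kl}(q\|\mu_0)}\big)=\Phi\big(t+O(t^2/\sqrt m)\big)\ge1-\frac C{t\sqrt L}.$$
Since $2f(x)\ge x$ on $[0,1]$, we obtain
$$\sqrt m\,(V-2\rho)\le\sigma t+C/t.\tag{11}$$
In particular, $2\rho\ge(1-o(1))V$.

Now let $(k,\mu)$ be a maximizer, and put
$$u=k/m,\qquad F=F_\mu(k),\qquad\Delta=\mu-\ell(k)\ge2\rho,\qquad y=\sqrt m(u-\mu).$$
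By (8) and (10), $\rho\le(1+o(1))Vf(F)+1/\sqrt m$. Hence $f(F)\to1/2$ and $F\to1$. Hoeffding's bound then gives $y\ge-o(1)$.

We have $2f(F)=1-(1-F)/(1+\sqrt F)^2$, so $2\rho\le\Delta-\Delta(1-F)/4$. Applying (10) to $\Delta=u-\ell(k)-y/\sqrt m$ gives
$$\sqrt m\,(V-2\rho)\ge c\sqrt L\,(u-q)^2+y+c\sqrt L\,(1-F)-C/t.\tag{12}$$
Comparing with (11), we find $y=O(t)$ and $u-q=O(L^{-1/5})$. Together with (10) and $\Delta\ge2\rho$, this proves the claims about the maximizer.

Both $\mu$ and $(k+1)/m$ are within $O(L^{-1/5})$ of $q$. So (6) gives
$$z\triangleq z_\mu(k+1)=(y+m^{-1/2})\big(\sigma^{-1}+O(L^{-1/5})\big)=y/\sigma+O(1/t).$$
By (F4), $F\le\Phi(z)$, and in particular $z>0$. Thus (12) yields
$$\sqrt m\,(V-2\rho)\ge\min_{x\ge0}\big\{\sigma x+c\sqrt L\,(1-\Phi(x))\big\}-C/t .$$
The function in braces is convex on $[0,\infty)$. Its minimizer solves $\Phi'(x)=\sigma/(c\sqrt L)$, so $x^2=t^2+O(1)$. The minimum is therefore at least $\sigma t-C/t$. ∎

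### B.3 The Lower Bound in (4)

Let $(k,\mu)$ be a maximizer, with $u,F,\Delta$ as above, and let $p=\ell(k)$. By Lemmas 2 and 5, the numbers $p,\mu,u$ lie in $[\eta/2,1-\eta/2]$. Apply Lemma 3 with these values and $w_j=1/d$. Then
$$\mathbb E_0\Lambda=F,\qquad\operatorname{Var}_0\Lambda\le\frac1d\sum_{i\le k}\frac{b_\mu(i)^2}{b_p(i)}.\tag{13}$$
We bound the sum using three estimates.

First, $\mu$ is an interior maximizer, so $f(F)+\Delta f'(F)\,\partial_\mu F_\mu(k)=0$. Here $\partial_\mu F_\mu(k)=-(m-k)b_\mu(k)/(1-\mu)$, and $f(F)/f'(F)=2F(1+\sqrt F)\le4$. Therefore
$$b_\mu(k)\le\frac C{mV}.$$

Second, $\operatorname{logit}((k-1)/m)-\operatorname{logit}p\ge V$. By (F1), $b_p(k-1)\ge(1-e^{-V})T_p(k-1)$. Since $b_p(k)/b_p(k-1)\ge c$ and $T_p(k-1)=1/(dL)$,
$$b_p(k)\ge\frac{cV}{dL}.$$

Third, for $1\le i\le k$, the logarithm of the ratio of the $i$th to the $(i-1)$th summand in (13) is
$$\log\frac{m-i+1}i+2\operatorname{logit}\mu-\operatorname{logit}p\ \ge\ (\operatorname{logit}\mu-\operatorname{logit}p)-(\operatorname{logit}u-\operatorname{logit}\mu).$$
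This is at least $4\Delta-C|u-\mu|\ge V$. So the sum is at most $C/V$ times its last term.

Together, these estimates give
$$\operatorname{Var}_0\Lambda\le\frac1d\cdot\frac CV\cdot\frac1{m^2V^2}\cdot\frac{dL}V\le\frac CL .$$
Choose $\pi=1/(1+\sqrt F)=1/2+o(1)$. Then $G_\pi(F)=f(F)^2$, and $G_\pi''\ge-2\pi^2/(1-\pi)\ge-C$ on $[0,\infty)$. Taylor's theorem at $F$ gives
$$R^*\ge4\Delta^2\big(f(F)^2-C/L\big)\ge4\rho^2-C/m .\qquad∎$$

### B.4 The Upper Bound in (4)

Fix any $p_1,\dots,p_d$, labeled so that $p_1=M$. By Lemma 5, we may assume $2\rho\le V\le2.1\rho$. Define
$$\zeta=\hat M-M,\qquad Z=N_1/m-M,\qquad W=\max_{j\ge2}N_j,\qquad r=(a(U)-M)_+,$$
and the events
$$I=\{\ell(U)>a(S)\},\qquad A=\{\ell(N_1)\le a(W)\},\qquad B=\{S\ge m(M+\rho/2)\}.$$
We must show that $\mathbb E\zeta^2\le\rho^2+C/m$.

**Step 1: the overshoot $r$.** For $y>0$, apply (9) and a union bound at the smallest $k$ with $a(k)\ge M+y$, if there is one. This gives $\Pr(r\ge y)\le e^{-\sqrt{mL}\,y}$. Hence
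$$\mathbb E[\rho r+r^2]\le C/m.\tag{14}$$
By (7), $U/m-M\le V+r$, so
$$(U/m-M)_+^2\le9\rho^2+2r^2.\tag{15}$$

**Step 2: the main term.** Let
$$D=\max\{\rho,\ M-a(W)-\rho\}^2\,\mathbf 1_A .$$
Given $W$, the event $A$ is $\{N_1\le k\}$, where $k$ is the largest index with $\ell(k)\le a(W)$. Its conditional probability is $F=F_M(k)$. By (3),
$$(M-a(W))\sqrt F\le(M-\ell(k))\sqrt F\le\rho(1+\sqrt F).$$
So $(M-a(W)-\rho)\sqrt F\le\rho$, and therefore
$$\mathbb ED\le\rho^2.\tag{16}$$
On $A^c$, we have $a(N_1)\ge\ell(N_1)>a(W)$. There $U=N_1$ and $S=W$, the event $I$ occurs, and $\zeta=Z$.

**Step 3: the runner-up is small.** Let $B'=B^c\cap\{U>m(M+\rho)\}$. We claim that on $B^c$,
$$\zeta^2\le D+Z^2+2\rho r+2r^2+9\rho^2\mathbf 1_{B'}.\tag{17}$$
There are three cases.

- On $A^c$, we have $\zeta=Z$.
- On $A\cap I^c$, we have $a(W)+\rho-M\le\zeta\le\rho+r$, so $\zeta^2\le D+2\rho r+r^2$.
- On $A\cap I$, we have $\zeta=U/m-M\ge Z$. If $\zeta\le0$, then $\zeta^2\le Z^2$. If $0<\zeta\le\rho$, then $\zeta^2\le D$. If $\zeta>\rho$, then $B'$ occurs and (15) applies.

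To bound $\Pr(B')$, let $s=\lceil m(M+\rho/2)\rceil$ and $k=\lfloor m(M+\rho)\rfloor+1\ge s$. We may assume $k\le m$. By (F1), $\Pr(N_j\ge k)\le e^{-2\rho(k-s)}\Pr(N_j\ge s)$ for every $j$. By independence,
$$\Pr(B')\le e^{-2\rho(k-s)}\sum_j\Pr\Big(N_j\ge s>\max_{i\ne j}N_i\Big)\le e^{1-m\rho^2}.$$
The last step uses that the events in the sum are disjoint, that $k-s\ge m\rho/2-1$, and that $\rho\le1/2$. Thus $\rho^2\Pr(B')\le1/m$. With (14), (17) and $\mathbb EZ^2\le1/(4m)$, this gives
$$\mathbb E[\zeta^2;B^c]\le\mathbb E[D;B^c]+C/m.\tag{18}$$

**Step 4: false isolation when the runner-up is large.** If $B$ is null, then (16) and (18) finish the proof. Otherwise $0<M<1$. Let $J$ be the smallest index with $N_J=U$, and let $\mathcal F$ be generated by $J$ and $(N_j)_{j\ne J}$. Then $S$ and $B$ are $\mathcal F$-measurable. Condition on an atom of $\mathcal F$ contained in $B$, and write
$$s=S\ge1,\qquad x=a(s),\qquad v=M-x,\qquad\Pi=\Pr(I\mid\mathcal F).$$
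By (7), $v\le V-\rho/2\le1.6\rho$. If $v>0$, then $s/m-x\ge\rho/2\ge V/5$, so (7) and Lemma 2(2) give
$$x\in[\eta,1-\eta],\qquad1-M\ge\max\{\rho/2,\ \eta-1.6\rho\}\ge\eta/5.\tag{19}$$
We claim that
$$\Pi\le(1+Cv_+/\rho)\,L^{-1/(1+Cv_+/\rho)}.\tag{20}$$

Let $k>s$ be the smallest integer with $T_x(k)<1/(dL)$. Then $I=\{U\ge k+1\}$, so we may assume $k<m$. Given $\mathcal F$, the count $U$ has the law $\mathrm{Bin}(m,p_J)$ conditioned to be at least $s$, or at least $s+1$, as dictated by the tie-breaking rule. In either case, (F2) gives
$$\Pi\le\frac{T_{p_J}(k+1)}{T_{p_J}(s+1)}\le\frac{T_M(k)}{T_M(s)}.$$
Put $\tau_i=T_x(i)/T_x(s)$. Since $T_x(s)=1/d$, we have $\tau_k<1/L$. If $v\le0$, then (F2) gives $\Pi\le\tau_k$, which proves (20).

If $v>0$, let
$$\alpha=\operatorname{logit}M-\operatorname{logit}x,\qquad\beta=\operatorname{logit}(s/m)-\operatorname{logit}M,\qquad\omega=\frac\alpha{\alpha+\beta}.$$
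By (19), $\alpha\le Cv$. Also $\beta\ge2\rho$, so $1/(1-\omega)\le1+Cv/\rho$. For $s\le i\le m$, (F1) gives $\tau_i\le e^{-(\alpha+\beta)(i-s)}$, that is, $e^{\alpha(i-s)}\le\tau_i^{-\omega}$. Since $b_M(i)$ is proportional to $b_x(i)e^{\alpha(i-s)}$,
$$\frac{T_M(k)}{T_M(s)}\le\frac{\sum_{i=k}^mb_x(i)e^{\alpha(i-s)}}{T_x(s)}\le\sum_{i=k}^m(\tau_i-\tau_{i+1})\tau_i^{-\omega}\le\int_0^{1/L}\tau^{-\omega}\,d\tau=\frac{L^{-(1-\omega)}}{1-\omega}.$$
This proves (20).

**Step 5: paying for false isolation.** Keep the same conditioning. On $I$, we have $\zeta=U/m-M>0$, so (15) gives $\zeta^2-\rho^2\le8\rho^2+2r^2$. On $I^c$,
$$\zeta=\rho-v+(a(U)-x)\in[-0.6\rho,\ \rho+r].\tag{21}$$

*Case $v\le\rho/\log L$.* By (20), $\Pi\le C/L$. Since $\rho^2/L\le C/m$,
$$\mathbb E[\zeta^2-\rho^2\mid\mathcal F]\le C/m+2\,\mathbb E[\rho r+r^2\mid\mathcal F].\tag{22}$$

*Case $v>\rho/\log L$.* Since $v\le1.6\rho$, (20) gives $\Pi\le CL^{-c}$. We show that the error on $I^c$ is small enough to compensate.

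On $I^c$, we have $T_x(U-1)\ge1/(dL)\ge e^{-2L}$. Hoeffding's bound gives $(U-1)/m\le x+\sqrt\kappa$. By (19),
$$1-\frac{U-1}m\ge\max\Big\{\eta-\sqrt\kappa,\ \frac1m\Big\}\ge\frac cL,$$
where the last step uses $1/m=\kappa/L$ when $\sqrt\kappa>\eta/2$. Therefore
$$\frac{b_x(U)}{b_x(U-1)}=\frac{(m-U+1)x}{U(1-x)}\ge\frac cL .$$
It follows that $T_x(U-1)\le(1+CL)T_x(U)$, and so $T_x(U)\ge c/(dL^2)$. Since $x\le a(U)$, (9) gives
$$a(U)-x\le\frac{C\log L}{\sqrt{mL}}\le\frac{C\rho\log L}L\le\frac v2 .$$
By (21), $|\zeta|\le\rho\,(1-1/(2\log L))$ on $I^c$. Consequently,
$$\mathbb E[\zeta^2-\rho^2\mid\mathcal F]\le8\rho^2\Pi-\frac{(1-\Pi)\rho^2}{2\log L}+2\,\mathbb E[r^2\mid\mathcal F].$$
Because $\Pi\le CL^{-c}$, the first two terms have a negative sum for large $d$. So (22) holds in this case too.

**Step 6: conclusion.** Integrating (22) over $B$ and using (14) gives $\mathbb E[\zeta^2;B]\le\rho^2\Pr(B)+C/m$. On $B\cap A$, we have $\rho^2\le D$. On $B\cap A^c$, we have $N_1=U\ge S$, so $\rho^2\le4Z^2$. Hence
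$$\mathbb E[\zeta^2;B]\le\mathbb E[D;B]+C/m .$$
Adding (18) and using (16) gives $\mathbb E\zeta^2\le\rho^2+C/m$. Since $\hat\gamma-\gamma=-2\zeta$, this completes the proof of (4).

Finally, (4) implies $|\sqrt{R^*}-2\rho|\le C/(m\rho)\le C/\sqrt{mL}$. Lemma 5 then gives (5). ∎

## C Proofs of Corollaries 2 and 3

*Corollary 2.* By Lemma 2(1), $V=\sqrt{\kappa/2}\,(1+O(\kappa))$. Apply Lemma 2(4) with $p=1/2$ and $u=1/2+\sqrt{\kappa/(2+4\kappa)}$. This gives $(u-q)^2=O(\kappa)$, so $(q-1/2)^2=O(\kappa)$ and $\sigma=1/2+O(\kappa)$. By (5),
$$\sqrt{mR^*}=\sqrt{L/2}-t/2+O\big(L^{3/2}/m+1/t\big),$$
and the error term tends to zero. ∎

*Corollary 3.* Use the submodel in the proof of Lemma 1, where $\min_j\hat\theta_j=1-2U/m$. If all $p_j=0$, then $U/m-M=0$.

Now let all $p_j$ equal $p=q-V$. Put $\nu=(\log L)/L$ and $k=\lfloor m(p+(1-2\nu)V)\rfloor$. By convexity, $\mathrm{kl}(k/m\|p)\le(1-2\nu)\kappa$. So (F4) gives
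$$T_p(k)\ge1-\Phi\big(\sqrt{2L-4\log L}\big)\ge L/d,$$
and hence $\Pr(U<k)\le e^{-L}$. On $\{U<k\}$, use $U\ge N_1$ and the Cauchy–Schwarz inequality to obtain
$$\mathbb E[U/m-p]\ge(k/m-p)(1-e^{-L})-\frac{e^{-L/2}}{2\sqrt m}\ge V(1-C\nu).$$

The biases of $\min_j\hat\theta_j+\beta$ under these two distributions therefore differ by at least $2V(1-C\nu)$, for every $\beta$. One of the two MSEs is then at least
$$V^2(1-C\nu)^2\ge V^2-C(\log L)/m.$$
By (5), $R^*\le V^2-c\sqrt{L\log L}/m$ for large $d$, and the claim follows. ∎
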